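\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1.}\ }{\hfill$\Box$\par\medskip}

\newcommand{\den}[1]{\llbracket #1 \rrbracket}
\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\SM}{\mathit{SM}}
\newcommand{\JM}{\mathit{JM}}
\newcommand{\CSM}{\mathit{CSM}}
\newcommand{\SSM}{\mathit{SSM}}
\newcommand{\Bd}{\mathit{Body}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Or}{\mathit{Or}}
\newcommand{\Fk}{\mathit{Fk}}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
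\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\forked}[1]{#1^{\mid}}
\newcommand{\entails}{\mathrel{|\kern-.4em\sim}}

\title{When Forks, Justified Models and Determining Inference Coincide: A Dichotomy for Answer Set Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aguado et al.\ proved that three non-minimal semantics for disjunctive logic programs, namely forks, justified models and a relaxed form of determining inference, coincide and have an NP-complete consistency problem. We determine how far this coincidence extends for finite propositional programs. After generalising justified models and determining inference to programs whose rules are arbitrary forks, we prove the following dichotomy. For every set of rules that includes the normal rules and is closed under injective renaming, the three semantics coincide on all programs, or else consistency is $\Sigma^P_2$-complete. When they coincide, consistency is NP-complete, provided that single derivation steps can be checked in polynomial time.

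We also prove that the common semantics is optimal. Consider all rule-by-rule replacements of disjunction by a fork that preserve classical models, lose no stable model and ignore the order of head atoms. Unless $\mathrm{NP}=\mathrm{coNP}$, the common semantics is the least one, modulo any context, whose consistency problem is in NP for each bound on head size. The greatest one is given by choice rules. We show that it produces exactly the strongly supported models, which answers a question of Aguado et al.
\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Answer Set Programming} (ASP) is a form of declarative problem solving founded on the \emph{stable models} of a logic program \citep{GL88}. When rule heads contain disjunctions \citep{GL91}, stable models are defined by a minimality test, and this has two costs. They are no longer obtained by simply firing rules, one atom at a time. Besides, \emph{consistency}, the problem of deciding whether a stable model exists, rises from NP-complete \citep{MT91} to $\Sigma^P_2$-complete \citep{EG95}. Several semantics avoid both costs by giving up minimality. Take the program
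\begin{equation}\label{f:abac}
a \vee b \hspace{70pt} a \vee c
\end{equation}
whose stable models are $\{a\}$ and $\{b,c\}$. If each rule contributes one head atom, regardless of what the other does, we also get $\{a,b\}$ and $\{a,c\}$. If a rule may contribute several atoms, we get $\{a,b,c\}$ too.

\citet{ACM25} proved that three independent proposals all formalise the first of these two options: \emph{forks} \citep{ACF19}, \emph{justified models} \citep{CM24} and a relaxation of \emph{determining inference} (DI) \citep{SE19}. They further showed that this common semantics has an NP-complete consistency problem, contains the stable models, and is contained in the \emph{strongly supported models} of \citet{DS15}. Their theorem deals with one kind of rule and compares four particular semantics. In this paper we lift both restrictions, staying within finite propositional programs.

We first let a rule be an arbitrary fork, and extend justified models and DI accordingly. Our main result, Theorem~\ref{th:main}, applies to every set of such rules that includes the normal ones and is closed under injective renaming. It says that \emph{a single program on which the three semantics differ makes consistency $\Sigma^P_2$-complete}. Unless $\mathrm{NP}=\mathrm{coNP}$, the coincidence therefore holds in every such language whose consistency problem is in NP. The converse holds whenever single derivation steps can be checked in polynomial time.

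We then consider all ways of reading a disjunctive head as a fork with the same classical models, asking only that no stable model be lost and that the order of the disjuncts be irrelevant. Each such reading either contains the common semantics, modulo any context, or is $\Sigma^P_2$-complete already for heads of bounded size (Corollary~\ref{cor:least}). All of them are contained in the reading by choice rules, and this reading yields exactly the strongly supported models (Theorem~\ref{th:ssm}). The last equality was left open by \citet{ACM25}.

The closest earlier result we know is due to \citet{AF13}. Working with generalised body atoms under the FLP semantics, they showed that convex atoms do not increase complexity whereas, under mild conditions, any single non-convex atom does. \citet{Tru11} classified ordinary disjunctive programs by the arities of their rules, in the spirit of \citet{Sch78}. Neither work covers forks, where each occurrence of a rule may select a different branch. As we will see, the natural rule-by-rule criterion for hardness fails in that setting. Our reduction builds on the saturation technique of \citet{EG95}. Its new ingredient is the extraction of a disjunction from an arbitrary stable model that lacks a derivation.

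Section~\ref{sec:back} recalls forks and the known correspondence, and Section~\ref{sec:general} extends justified models and DI to general rules. The dichotomy is stated in Section~\ref{sec:dich}. Sections~\ref{sec:read} and~\ref{sec:ssm} deal with readings of disjunction and with strongly supported models, and Section~\ref{sec:conc} concludes. Proofs are collected in the appendix.

\section{Background}\label{sec:back}

\subsection{Here-and-There and Equilibrium Logic}

Formulas are built from a countably infinite set of atoms using $\bot$, $\wedge$, $\vee$ and $\to$. As usual, $\neg\varphi$ is $\varphi\to\bot$, $\top$ is $\neg\bot$, and $\psi\leftarrow\varphi$ is $\varphi\to\psi$. The letters $A,H,K,T$ stand for finite sets of atoms, and $[A,T]=\{H\mid A\subseteq H\subseteq T\}$. Inside a formula, a set of atoms denotes their conjunction. We write $T\models\varphi$ for classical satisfaction.

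For $H\subseteq T$, satisfaction in the logic of \emph{Here-and-There} is defined as follows: $\tuple{H,T}\models p$ iff $p\in H$; the clauses for $\bot$, $\wedge$ and $\vee$ are the classical ones; and $\tuple{H,T}\models\varphi\to\psi$ iff $T\models\varphi\to\psi$ and, in addition, $\tuple{H,T}\not\models\varphi$ or $\tuple{H,T}\models\psi$. The \emph{$T$-support} of $\varphi$ is
\[
\den{\varphi}^T=\{H\subseteq T\mid \tuple{H,T}\models\varphi\}.
\]
It contains $T$ if $T\models\varphi$, and is empty otherwise. The set $T$ is a \emph{stable model} of $\varphi$ when $\den{\varphi}^T=\{T\}$ \citep{Pea97}. Note that
\begin{equation}\label{f:imp}
\den{\beta\to\varphi}^T=(2^T\setminus\den{\beta}^T)\cup\den{\varphi}^T\qquad\text{whenever } T\models\beta\to\varphi .
\end{equation}
A \emph{nested expression} is a formula in which implication occurs only as negation. Its $T$-support is upward closed in $2^T$, because $\den{\neg\varphi}^T$ is always $\emptyset$ or $2^T$.

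A \emph{literal} has the form $p$, $\neg p$ or $\neg\neg p$. A \emph{disjunctive rule} $r$ is a formula $p_1\vee\dots\vee p_m\leftarrow\Bd(r)$, where the $p_i$ are distinct atoms, the empty disjunction is $\bot$, and $\Bd(r)$ is a conjunction of literals.\footnote{These are the \emph{extended} disjunctive rules of \citet{ACM25}.} We put $h(r)=\{p_1,\dots,p_m\}$ and write $b^+(r)$ for the set of unnegated atoms in the body. Thus $\den{\Bd(r)}^T=[b^+(r),T]$ if $T\models\Bd(r)$. The rule is \emph{normal} if $m\le1$ and it has no double negation, and \emph{definite} if $m=1$ and it has no negation. A \emph{disjunctive program} is a finite set of disjunctive rules. Rules in a program always carry implicit distinct labels, so the same rule may occur several times.

\subsection{Forks}

Forks \citep{ACF19} extend formulas with a connective `$\mid$'. A fork $F$ \emph{strongly entails} $G$, written $F\entails G$, if $\SM(F\wedge L)\subseteq\SM(G\wedge L)$ for every fork $L$, where $\SM$ denotes the set of stable models. Mutual strong entailment is called \emph{strong equivalence}. We need three facts from that paper. Every fork is strongly equivalent to one of the form
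\begin{equation}\label{f:rule}
\varphi_1\mid\dots\mid\varphi_k \qquad (k\ge1)
\end{equation}
where the $\varphi_i$ are formulas. Conjunction, and implication with a fixed antecedent, distribute over `$\mid$'. Finally, $\SM(F\mid G)=\SM(F)\cup\SM(G)$.

We call \eqref{f:rule} a \emph{general rule} and the $\varphi_i$ its \emph{branches}. Every formula is a general rule with one branch. We identify $(\varphi_1\mid\dots\mid\varphi_k)\leftarrow\beta$ with the rule whose branches are $\varphi_i\leftarrow\beta$. A \emph{general program} $P$ is a finite set of general rules, read as their conjunction, and $\At(P)$ is its set of atoms. A \emph{selection} $s$ assigns to each $r\in P$ one of its branches $s(r)$. It is \emph{true in} $T$ if $T$ satisfies all the selected branches. By the facts above, $T\in\SM(P)$ iff some selection $s$ is \emph{stable for} $T$, meaning that
\begin{equation}\label{f:stable}
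\{H\subseteq T\mid H\in\den{s(r)}^T\text{ for all } r\in P\}=\{T\}.
\end{equation}
The reader may take this as the definition of $\SM(P)$.

For general rules, we write $r\preceq r'$ if, for every $T$ and every branch $\varphi$ of $r$ true in $T$, some branch $\psi$ of $r'$ is true in $T$ and satisfies $\den{\psi}^T\subseteq\den{\varphi}^T$. It suffices to check sets $T$ of atoms occurring in the two rules. The next lemma is the easy half of the characterisation of strong entailment by \citet{ACF19}.

\begin{lemma}\label{lem:comp}
If $r\preceq r'$, then $r\entails r'$, and $(r\leftarrow\beta)\preceq(r'\leftarrow\beta)$ for every formula $\beta$.
\end{lemma}

\subsection{The known correspondence}

Let $P$ be a disjunctive program. We denote by $\forked{P}$ the result of replacing `$\vee$' by `$\mid$' in its heads. The following notions apply to a classical model $T$ of $P$.

The model $T$ is \emph{justified}, written $T\in\JM(P)$, if it has an \emph{explanation}. This is an injective map $\lambda:T\to P$ such that $p\in h(\lambda(p))$ and $T\models\Bd(\lambda(p))$ for all $p\in T$, and such that the edges $(q,p)$ with $q\in b^+(\lambda(p))$ form an acyclic graph.

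It is a \emph{candidate stable model}, written $T\in\CSM(P)$, if we can pick an atom $q_r\in h(r)\cap T$ for each rule with $T\models\Bd(r)$ so that $T$ is a stable model of the resulting rules $q_r\leftarrow\Bd(r)$. This is the relaxed DI semantics. The original one also requires equal picks for equal heads and then minimises.

It is \emph{strongly supported}, written $T\in\SSM(P)$, if there is a chain $H_0\subseteq\dots\subseteq H_n=T$ such that each $H_i$ meets the head of every rule in $R_i$ and is included in the union of those heads. Here, $R_0$ collects the rules with empty body and, for $i\ge1$, $R_i$ collects those with $\tuple{H_{i-1},T}\models\Bd(r)$.

\begin{theorem}[\citealp{ACM25}]\label{th:source}
For every disjunctive program $P$, we have $P\entails\forked{P}$ and
\[
\SM(P)\subseteq\SM(\forked{P})=\JM(P)=\CSM(P)\subseteq\SSM(P).
\]
Deciding whether $\CSM(P)\ne\emptyset$ is NP-complete.
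\end{theorem}

We do not use this theorem. It will be a special case of our results.

\section{Justified Models and Determining Inference for general rules}\label{sec:general}

In an explanation, each atom is obtained from earlier atoms by a single rule, and each rule is committed to a single alternative. We keep both requirements. Since a branch need not have a head or a body, we use its support to say what it derives.

\begin{definition}[Derivation]\label{def:der}
Let $T\models\varphi$, $A\subseteq T$ and $p\in T\setminus A$. The formula $\varphi$ \emph{yields $p$ from $A$ in $T$} if $p$ belongs to every member of $\den{\varphi}^T\cap[A,T]$.

Let $s$ be a selection for a general program $P$, true in $T$. A \emph{derivation} for $s$ in $T$ is a sequence $(r_1,a_1),\dots,(r_n,a_n)$, with $n\ge0$ and $r_j\in P$, such that $s(r_j)$ yields $a_j$ from $A_{j-1}$ in $T$ for each $j$, where $A_j=\{a_1,\dots,a_j\}$. It is \emph{complete} if $A_n=T$. The \emph{reduct} $P^T_s$ consists of the definite rules $p\leftarrow A$ such that some $s(r)$ yields $p$ from $A$ in $T$.
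\end{definition}

\begin{definition}[General justified and candidate stable models]\label{def:gen}
For a general program $P$, we write $T\in\JM^*(P)$ if some selection true in $T$ has a complete derivation in $T$. We write $T\in\CSM^*(P)$ if $T$ is the least model of $P^T_s$ for some selection $s$ true in $T$.
\end{definition}

Derivations descend from the well-supported models of \citet{Fag94}, and the quantification over $[A,T]$ resembles the conditional satisfaction of \citet{SPT07}. \citet{SE19,SE25} also treat heads that contain formulas, but in a different way: they keep the selected formula in the head and reason with it classically. Our reduct is always a definite program.

\begin{proposition}\label{prop:basic}\leavevmode
\begin{enumerate}
\item[(i)] $\JM^*(P)=\CSM^*(P)\subseteq\SM(P)$ for every general program $P$.
\item[(ii)] $\JM^*(\forked{P})=\JM(P)$ and $\CSM^*(\forked{P})=\CSM(P)$ for every disjunctive program $P$.
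\end{enumerate}
\end{proposition}

By (ii), the new notions extend the old ones. The equality in (i) is almost immediate, so the real question is when the inclusion is an equality.

\begin{example}\label{ex:loop}
Let $P$ consist of $a\vee b$, $a\leftarrow b$ and $b\leftarrow a$, each seen as a rule with one branch. Then $T=\{a,b\}$ is stable. The support of $a\vee b$ contains both $\{a\}$ and $\{b\}$, and the other two supports contain $\emptyset$. No rule yields an atom from $\emptyset$, so $T\notin\JM^*(P)$. In $\forked{P}$, on the other hand, we may select the branch $a$, derive $a$, and then derive $b$.
\end{example}

\section{The scope of the coincidence}\label{sec:dich}

\begin{definition}[Explainable language]
A \emph{language} $\cL$ is a set of general rules that contains all normal rules and is closed under injective renaming of atoms. It is \emph{explainable} if
\[
\SM(P)=\JM^*(P)=\CSM^*(P)
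\]
for every program $P$ with rules in $\cL$. It is \emph{locally tractable} if, for branches $\varphi$ of its rules, one can decide in polynomial time whether $\varphi$ yields $p$ from $A$ in $T$.
\end{definition}

Local tractability holds, for instance, if all branches have the form $\varphi\leftarrow\beta$, where $\beta$ is a nested expression and the number of atoms in $\varphi$ is bounded. Indeed, by \eqref{f:imp}, nothing is yielded from $A$ if $A\notin\den{\beta}^T$. Otherwise $[A,T]\subseteq\den{\beta}^T$, and it suffices to enumerate the subsets of the atoms of $\varphi$. This covers the rules of all the programs $\forked{P}$, with heads of any size.

By \emph{consistency for $\cL$} we mean deciding $\SM(P)\neq\emptyset$ with the input restricted to programs whose rules are in $\cL$. We can now state the main result.

\begin{theorem}\label{th:main}
Let $\cL$ be any language.
\begin{enumerate}
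\item[(i)] If $\cL$ is not explainable, then consistency for $\cL$ is $\Sigma^P_2$-complete.
\item[(ii)] If $\cL$ is explainable and locally tractable, then consistency for $\cL$ is NP-complete.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:iff}
Assume $\mathrm{NP}\ne\mathrm{coNP}$. Then the three semantics coincide in every language whose consistency problem is in NP. For a locally tractable language, they coincide if and only if consistency is in NP.
\end{corollary}

The idea behind (i) is as follows. Given a stable model with no complete derivation, we take a longest derivation over all stable selections. Where it stops, some rule entails a disjunction, although no stable selection that reaches this point can make that rule entail either disjunct. Using normal rules, we force every copy of the program to follow this derivation and to use a stable selection. Whichever branches it selects, the copy cannot settle the disjunction, so it can encode a universally quantified variable.

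For many languages, explainability can be tested one rule at a time.

\begin{definition}[Horn rule]
The \emph{minimal $T$-supports} of a general rule are the inclusion-minimal families among the supports $\den{\varphi}^T$ of its branches true in $T$. The rule is \emph{Horn} if, for every $T$, each of its minimal $T$-supports is closed under intersection.
\end{definition}

This property is decidable, since only the atoms of the rule matter.

\begin{theorem}\label{th:horn}\leavevmode
\begin{enumerate}
\item[(i)] If all rules of $P$ are Horn, then $\SM(P)=\JM^*(P)=\CSM^*(P)$.
\item[(ii)] Let $r$ have a single branch, or have the form $(\varphi_1\mid\dots\mid\varphi_k)\leftarrow B$, where the $\varphi_i$ are nested expressions and $B$ is a conjunction of literals. If $r$ is not Horn, then no language containing $r$ is explainable.
\end{enumerate}
\end{theorem}

The union of a downward closed family and an intersection-closed family is closed under intersection. So, by \eqref{f:imp}, a rule $(\varphi_1\mid\dots\mid\varphi_k)\leftarrow\beta$ is Horn whenever $\beta$ is a nested expression and all supports of the $\varphi_i$ are closed under intersection. Each $\varphi_i$ may thus be a conjunction of literals, of choices $p\vee\neg p$, or even of normal rules. The equalities in Theorem~\ref{th:source} are the case in which each $\varphi_i$ is an atom or $\bot$ and $\beta$ is a conjunction of literals.

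Part (ii) does not extend to all rules, so Theorem~\ref{th:main} cannot be obtained by simply looking for a non-Horn rule.

\begin{example}\label{ex:nonhorn}
Consider the rule
\begin{equation}\label{f:e}
\big((a\to b)\wedge(b\to a)\wedge(a\to c\vee d)\big)\ \mid\ (a\to b\wedge c)\ \mid\ (b\to a\wedge d)
\end{equation}
and let $T=\{a,b,c,d\}$. The support of the first branch contains $\{a,b,c\}$ and $\{a,b,d\}$, but not $\{a,b\}$. It is minimal, since it omits $\{b\}$ and $\{a\}$, which belong to the second and the third support, respectively. Hence \eqref{f:e} is not Horn.
\end{example}

\begin{proposition}\label{prop:nonhorn}
The language formed by the normal rules and the injective renamings of \eqref{f:e} is explainable.
\end{proposition}

\section{Readings of disjunction}\label{sec:read}

Replacing `$\vee$' by `$\mid$' is one of many ways of giving a new meaning to disjunctive heads. We now compare all those that can be expressed by a fork.

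\begin{definition}[Reading]\label{def:read}
A \emph{reading} is a sequence $D=(D_m)_{m\ge2}$, where $D_m$ is a general rule over the atoms $Z_m=\{z_1,\dots,z_m\}$ such that a set $T\subseteq Z_m$ satisfies some branch of $D_m$ iff $T\neq\emptyset$. For a disjunctive program $P$, we obtain $P^D$ by replacing each head $p_1\vee\dots\vee p_m$, $m\ge2$, by $D_m$ with every $z_i$ renamed to $p_i$. The reading is \emph{admissible} if, for every $P$:
\begin{enumerate}
\item[(A1)] $\SM(P)\subseteq\SM(P^D)$;
\item[(A2)] $\SM(P^D)$ does not change when the atoms in the heads of $P$ are reordered.
\end{enumerate}
It is \emph{explainable} if $\SM(P^D)=\JM^*(P^D)$ for every $P$. We write $D\sqsubseteq D'$ if $P^D\entails P^{D'}$ for every $P$, and call two readings \emph{equivalent} if this holds in both directions.
\end{definition}

Three readings stand out:
\[
\Or_m=z_1\vee\dots\vee z_m,\qquad
\Fk_m=z_1\mid\dots\mid z_m,\qquad
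\Ch_m=\Or_m\wedge\bigwedge_{i=1}^m(z_i\vee\neg z_i).
\]
Clearly, $P^{\Or}=P$ and $P^{\Fk}=\forked{P}$. The formula $\Ch_m$ is the usual translation of the choice head $1\{z_1,\dots,z_m\}$ \citep{FL05}.

Let $\cL_{D,m}$ be the language obtained by applying $D$ to the disjunctive rules with at most $m$ head atoms, for $m\ge2$. It is locally tractable. By Theorem~\ref{th:main}, consistency for $\cL_{D,m}$ is NP-complete for all $m$ if $D$ is explainable, and $\Sigma^P_2$-complete for all sufficiently large $m$ otherwise.

\begin{theorem}\label{th:least}
The readings $\Fk$ and $\Ch$ are admissible and explainable. Every admissible reading $D$ satisfies $\Or\sqsubseteq D\sqsubseteq\Ch$. If $D$ is also explainable, then $\Fk\sqsubseteq D$.
\end{theorem}

\begin{corollary}\label{cor:least}
Let $D$ be admissible. Then $\forked{P}\entails P^D$ for every disjunctive program $P$, or else consistency for $\cL_{D,m}$ is $\Sigma^P_2$-complete for some $m$. Thus, unless $\mathrm{NP}=\mathrm{coNP}$, $\Fk$ is the least admissible reading whose consistency problem is in NP for each bound on head size.
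\end{corollary}

Under the same assumption, every admissible reading that stays within NP must therefore accept the non-minimal models $\{a,b\}$ and $\{a,c\}$ of program \eqref{f:abac}.

\begin{example}
Neither admissibility condition can be dropped. The reading
\[
z_1\ \mid\ (\neg z_1\wedge z_2)\ \mid\ \dots\ \mid\ (\neg z_1\wedge\dots\wedge\neg z_{m-1}\wedge z_m),
\]
modelled on ordered disjunction \citep{Bre02}, satisfies (A1) by Lemma~\ref{lem:comp}. The reading $\bigwedge_i(z_i\leftarrow\bigwedge_{j\ne i}\neg z_j)$, known as shifting \citep{BD94}, satisfies (A2). Both are explainable by Theorem~\ref{th:horn}(i), yet both give only $\{a\}$ and $\{b,c\}$ for program \eqref{f:abac}.
\end{example}

We call a reading \emph{nested} if all its branches are nested expressions, as happens for $\Or$, $\Fk$ and $\Ch$. For these readings we can give a complete list. A \emph{capacity} is a function $\kappa(m,t)\in\{1,\dots,t\}$, defined for $m\ge2$ and $1\le t\le m$. Let $D^\kappa_m$ have one branch
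\[
\bigwedge_{z\in K}z\ \wedge\ \bigwedge_{z\in T}\neg\neg z\ \wedge\bigwedge_{z\in Z_m\setminus T}\neg z
\]
for each non-empty $T\subseteq Z_m$ and each $K\subseteq T$ with $|K|=\kappa(m,|T|)$. In words, a rule with $t$ true head atoms out of $m$ can support any $\kappa(m,t)$ of them.

\begin{theorem}\label{th:cap}
Up to equivalence, the readings that are nested, admissible and explainable are exactly the $D^\kappa$. Moreover, $D^\kappa\sqsubseteq D^{\kappa'}$ iff $\kappa\le\kappa'$ pointwise. The capacities $\kappa(m,t)=1$ and $\kappa(m,t)=t$ give readings equivalent to $\Fk$ and $\Ch$, respectively.
\end{theorem}

By Theorem~\ref{th:main}, every other nested admissible reading is $\Sigma^P_2$-complete for some bound on head size.

\section{Strongly supported models}\label{sec:ssm}

Following a suggestion by a reviewer, \citet{ACM25} asked whether the strongly supported models are those obtained when disjunctive heads are replaced by $1\{p_1,\dots,p_m\}$. The answer is affirmative.

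\begin{theorem}\label{th:ssm}
$\SSM(P)=\SM(P^{\Ch})$ for every disjunctive program $P$.
\end{theorem}

The proof is a short fixpoint argument. An analogous translation into choice rules was given by \citet{Sim00} for the possible models of \citet{SI94}. Together with Theorem~\ref{th:least}, it shows that the semantics in Theorem~\ref{th:source} are the extremes among all admissible explainable readings.

\begin{corollary}\label{cor:sandwich}
For every admissible and explainable reading $D$ and every disjunctive program $P$,
\[
\SM(P)\subseteq\SM(\forked{P})=\JM(P)=\CSM(P)\subseteq\SM(P^D)\subseteq\SSM(P).
\]
The last two inclusions are equalities for $D=\Fk$ and for $D=\Ch$, respectively.
\end{corollary}

\section{Conclusions}\label{sec:conc}

We have shown that forks, justified models and relaxed DI, extended to general rules, agree in every language whose consistency problem is not $\Sigma^P_2$-hard. For locally tractable languages, agreement is equivalent to membership in NP unless $\mathrm{NP}=\mathrm{coNP}$. Among the admissible readings of disjunction for which agreement holds, the common semantics of \citet{ACM25} is the least and strongly supported models are the greatest. Figure~\ref{fig:sum} summarises these relations.

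\begin{figure}[ht]
\[
\begin{array}{ccccccc}
\Or&\sqsubseteq&\Fk&\sqsubseteq&D&\sqsubseteq&\Ch\\[5pt]
\boxed{\SM(P)}&\subseteq&\boxed{\SM(\forked{P})=\JM(P)=\CSM(P)}&\subseteq&\boxed{\SM(P^D)}&\subseteq&\boxed{\SSM(P)}
\end{array}
\]
\caption{The position of an arbitrary admissible and explainable reading $D$.}
\label{fig:sum}
\end{figure}

Theorem~\ref{th:horn} decides explainability for languages generated by finitely many rules of the forms in its part (ii). We do not know whether explainability is decidable when the generating rules are arbitrary forks. We also leave infinite programs for future work.

\appendix
\section{Proofs}

\begin{proofof}{Lemma~\ref{lem:comp}}
We may assume that the context $L$ is a general rule. Suppose that a selection for $\{r,L\}$ is stable for $T$ and picks the branch $\varphi$ of $r$. Replace $\varphi$ by a branch $\psi$ of $r'$ with $T\in\den{\psi}^T\subseteq\den{\varphi}^T$. Then \eqref{f:stable} still holds, so $r\entails r'$.

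For the second claim, let $T\models\beta\to\varphi$, where $\varphi$ is a branch of $r$. If $T\not\models\beta$, every branch of both rules has support $2^T$. Otherwise $T\models\varphi$, and we take $\psi$ as above and apply \eqref{f:imp}.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:basic}}
(i) A derivation for $s$ in $T$ is a run of forward chaining on $P^T_s$, and all heads of $P^T_s$ belong to $T$. So a complete derivation exists iff $T$ is the least model of $P^T_s$. Suppose it is. If $H\subseteq T$ belongs to every $\den{s(r)}^T$, then $H$ is a model of $P^T_s$ by Definition~\ref{def:der}, and so $H=T$. Since $s$ is true in $T$, it is stable for $T$.

(ii) Let $q\leftarrow\Bd(r)$ be a branch true in $T$, where $q$ is an atom or $\bot$, and let $A\subseteq T$. If $T\not\models\Bd(r)$ or $b^+(r)\not\subseteq A$, then $A$ itself is in its support. Otherwise $q\in T$, and $A\cup\{q\}$ is the least member of the support that includes $A$. Hence the branch yields $p\in T\setminus A$ from $A$ iff
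\begin{equation}\label{f:yield}
T\models\Bd(r),\qquad b^+(r)\subseteq A\qquad\text{and}\qquad p=q .
\end{equation}
Note also that $\forked{P}$ has a selection true in $T$ iff $T\models P$.

By \eqref{f:yield}, no rule occurs twice in a complete derivation, and $\lambda(a_j)=r_j$ is an explanation, because all its edges go forward in the derivation. Conversely, let $\lambda$ be an explanation. In each rule $\lambda(p)$, select the branch with head $p$, which is possible since $\lambda$ is injective. In the remaining rules, select any branch true in $T$. By \eqref{f:yield}, a topological ordering of the graph gives a complete derivation. Thus $\JM^*(\forked{P})=\JM(P)$.

Now let $T\models P$. A selection $s$ true in $T$ picks an atom $q_r\in h(r)\cap T$ for each rule with $T\models\Bd(r)$, and every such family of picks comes from some $s$. By \eqref{f:yield}, $P^T_s$ has the same least model as the rules $q_r\leftarrow b^+(r)$. This least model is $T$ iff $T$ is a stable model of the rules $q_r\leftarrow\Bd(r)$. Thus $\CSM^*(\forked{P})=\CSM(P)$.
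\end{proofof}

\begin{proofof}{Theorem~\ref{th:main}}
For (ii), guess $T\subseteq\At(P)$, a selection and a complete derivation. The derivation has $|T|$ steps, so the guess can be checked in polynomial time. NP-hardness holds already for normal programs \citep{MT91}.

For (i), membership in $\Sigma^P_2$ follows from \eqref{f:stable}. To prove hardness, use Proposition~\ref{prop:basic}(i) to fix a program $P$ over $\cL$ and a set $T\in\SM(P)\setminus\JM^*(P)$. Being stable, $T$ is included in $\At(P)$. We abbreviate $\den{s(r)}^T$ as $\cH(s,r)$.

\medskip\noindent{\bf Step 1: extracting a disjunction.}
Among all derivations in $T$ for all selections that are stable for $T$, take a longest one,
\[
d=(r_1,a_1),\dots,(r_n,a_n).
\]
Put $A=A_n$. Since $T\notin\JM^*(P)$, we have $A\ne T$. Let $\cS$ be the non-empty set of selections that are stable for $T$ and have $d$ as a derivation. By \eqref{f:stable}, we can fix a rule $r^*$ such that $A\notin\cH(s,r^*)$ for some $s\in\cS$.

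Call a family $U\subseteq[A,T]\setminus\{A\}$ \emph{attained} if it is upward closed in $2^T$ and includes $\cH(s,r^*)\cap[A,T]$ for some $s\in\cS$. The family $[A,T]\setminus\{A\}$ is attained. Let $U$ be an inclusion-minimal attained family, with witness $s^*\in\cS$. Note that $T\in U$.

If $U$ had a least element $K$, then $s^*(r^*)$ would yield from $A$ any atom of the non-empty set $K\setminus A$, and $d$ would not be longest. So $U$ has two distinct minimal elements. Deleting one or the other gives upward closed families $U_0$ and $U_1$, both containing $T$, whose union is $U$. By minimality of $U$, neither of them is attained. Therefore:
\begin{enumerate}
\item[(a)] every member of $\cH(s^*,r^*)\cap[A,T]$ belongs to $U_0$ or to $U_1$;
\item[(b)] for all $s\in\cS$ and $e\in\{0,1\}$, some member of $\cH(s,r^*)\cap[A,T]$ is not in $U_e$.
\end{enumerate}

\noindent{\bf Step 2: the reduction.}
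Deciding the truth of $\exists X\,\forall Y\,\theta$, with $\theta$ in disjunctive normal form, is $\Sigma^P_2$-complete \citep{Sto76}. Given such a formula, we use the following distinct atoms: $w$; atoms $v^0,v^1$ for each variable $v\in X\cup Y$; atoms $g^y_0,\dots,g^y_n$ for each $y\in Y$; and a copy $q^{y,r}$ of each $q\in\At(P)$ for each $y\in Y$ and $r\in P$. We write $K^{y,r}$ for the corresponding copy of a set $K$, and $r^y$ for the rule $r$ with each atom $q$ renamed to $q^{y,r}$. Thus no two rules $r^y$ share an atom. For a disjunct $\tau$ of $\theta$, let $\hat\tau$ result from replacing each literal $v$ by $v^1$ and each literal $\neg v$ by $v^0$.

The program $\Pi$ has the following rules, for all $x\in X$, $y\in Y$, $r,r'\in P$, $1\le j\le n$ and $e\in\{0,1\}$:
\begin{align}
&r^y \label{p:copy}\\
&\bot\leftarrow\neg q^{y,r}\quad(q\in T),\qquad \bot\leftarrow q^{y,r}\quad(q\in\At(P)\setminus T),\qquad \bot\leftarrow\neg w \label{p:con}\\
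&x^e\leftarrow\neg x^{1-e} \label{p:x}\\
&g^y_0,\qquad g^y_j\leftarrow g^y_{j-1}\wedge a_j^{y,r_j} \label{p:clock}\\
&a_j^{y,r}\leftarrow g^y_j \label{p:send}\\
&y^e\leftarrow K^{y,r^*}\quad(K\in U_e) \label{p:out}\\
&w\leftarrow\hat\tau\wedge\textstyle\bigwedge_{y'\in Y}g^{y'}_n\quad(\tau\text{ a disjunct of }\theta) \label{p:w}\\
&q^{y,r}\leftarrow w\wedge q^{y,r'}\quad(q\in T) \label{p:sat}
\end{align}
Rules \eqref{p:clock} and \eqref{p:send} let the copies exchange atoms only as prescribed by $d$. Once $w$ is derived, \eqref{p:sat} lets them exchange everything. The rules \eqref{p:copy} are injective renamings of rules of $P$ and all the others are normal, so $\Pi$ is a program over $\cL$. Since $P$, $T$, $d$, $r^*$, $U_0$ and $U_1$ are fixed, $\Pi$ can be built in polynomial time.

A selection for $\Pi$ amounts to a family $(s_y)_{y\in Y}$ of selections for $P$. For an assignment $\alpha:X\to\{0,1\}$, let $M_\alpha$ consist of $w$, the atoms $x^{\alpha(x)}$, all atoms $y^e$ and $g^y_j$, and all copies $q^{y,r}$ with $q\in T$. Suppose that every $s_y$ is true in $T$. Then $M_\alpha$ satisfies all selected branches of $\Pi$. Moreover, a set $H\subseteq M_\alpha$ lies in all their $M_\alpha$-supports iff
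\begin{itemize}
\item $H_{y,r}:=\{q\mid q^{y,r}\in H\}$ belongs to $\cH(s_y,r)$ for all $y$ and $r$;
\item $H$ contains every $x^{\alpha(x)}$; and
\item $H$ is a model of the definite rules \eqref{p:clock}--\eqref{p:sat}.
\end{itemize}
We call such a set \emph{closed}. The selection is stable for $M_\alpha$ iff no proper subset of $M_\alpha$ is closed.

\medskip\noindent{\bf Step 3: if the formula is true, $\Pi$ has a stable model.}
Let $\alpha$ make $\forall Y\theta$ true. Take $s_y=s^*$ for all $y$, and let $H\subseteq M_\alpha$ be closed. We show by induction on $j$ that $g^y_j\in H$ and $A_j\subseteq H_{y,r}$ for all $y$ and $r$. This is clear for $j=0$. If it holds for $j-1$, then $a_j\in H_{y,r_j}$, because $s^*(r_j)$ yields $a_j$ from $A_{j-1}$. Rules \eqref{p:clock} and \eqref{p:send} then give the claim for $j$.

In particular, $H_{y,r^*}\in\cH(s^*,r^*)\cap[A,T]$. By (a) and \eqref{p:out}, there is an assignment $\gamma:Y\to\{0,1\}$ with $y^{\gamma(y)}\in H$ for all $y$. Some disjunct of $\theta$ is true under $\alpha$ and $\gamma$, so $w\in H$ by \eqref{p:w}. By \eqref{p:sat}, the set $H_{y,r}$ does not depend on $r$. It therefore belongs to every $\cH(s^*,r)$, and it equals $T$ because $s^*$ is stable for $T$. Finally, \eqref{p:out} with $K=T$ gives $y^0,y^1\in H$. Hence $H=M_\alpha$, and $M_\alpha$ is stable.

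\medskip\noindent{\bf Step 4: if $\Pi$ has a stable model, the formula is true.}
Let $(s_y)_{y\in Y}$ be stable for a set $M$. By \eqref{p:con}, $M$ contains $w$, and it contains $q^{y,r}$ iff $q\in T$. So every $s_y$ is true in $T$. By \eqref{p:clock} and \eqref{p:out}, $M$ contains all $g^y_j$ and all $y^e$. By \eqref{p:x}, it contains $x^0$ or $x^1$ for each $x$. It cannot contain both, as $M\setminus\{x^0\}$ would then lie in all the selected supports. Thus $M=M_\alpha$ for some $\alpha$, and no proper subset of $M$ is closed. We use this three times.

\emph{Each $s_y$ is stable for $T$.} Otherwise, for some $y$, a set $K\subsetneq T$ belongs to every $\cH(s_y,r)$. For this $y$, remove from $M$ the atoms $q^{y,r}$ with $q\in T\setminus K$ and $r\in P$, and the atoms $g^y_j$ with $A_j\not\subseteq K$. Rules \eqref{p:clock} and \eqref{p:send} still hold, because $g^y_j$ remains iff $A_j\subseteq K$. Rules \eqref{p:out} and \eqref{p:w} hold because their heads remain. Rules \eqref{p:sat} hold because all copies for $y$ lose the same atoms. We obtain a closed proper subset, a contradiction.

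\emph{Each $s_y$ has $d$ as a derivation.} Otherwise, there are $y$, $j$ and $K\in\cH(s_y,r_j)$ with $A_{j-1}\subseteq K$ and $a_j\notin K$. Remove from $M$ the atoms $w$ and $g^y_j,\dots,g^y_n$, and the atoms $q^{y,r_j}$ with $q\in T\setminus K$. Each rule \eqref{p:clock} whose head is removed also loses a body atom. Rules \eqref{p:send} hold because $A_{j-1}\subseteq K$, and the heads of \eqref{p:out} remain. The bodies of \eqref{p:w} lose $g^y_n$, and those of \eqref{p:sat} lose $w$. Again we obtain a closed proper subset, a contradiction. Hence $s_y\in\cS$ for all $y$.

\emph{The assignment $\alpha$ makes $\forall Y\theta$ true.} Otherwise, let $\theta$ be false under $\alpha$ and some $\gamma:Y\to\{0,1\}$. By (b), for each $y$ there is $K_y\in\cH(s_y,r^*)\cap[A,T]$ with $K_y\notin U_{1-\gamma(y)}$. Remove from $M$ the atom $w$ and, for every $y$, the atom $y^{1-\gamma(y)}$ and the atoms $q^{y,r^*}$ with $q\in T\setminus K_y$. The heads of \eqref{p:clock} remain, and rules \eqref{p:send} hold because $A\subseteq K_y$. Rules \eqref{p:out} hold because $U_{1-\gamma(y)}$ is upward closed, so none of its members is included in $K_y$. No body of \eqref{p:w} is satisfied, since the remaining atoms $v^e$ are exactly those describing $\alpha$ and $\gamma$. The bodies of \eqref{p:sat} lose $w$. We obtain a closed proper subset once more, and this contradiction completes the proof.
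\end{proofof}

\begin{proofof}{Theorem~\ref{th:horn}}
(i) By Proposition~\ref{prop:basic}(i), it suffices to prove $\SM(P)\subseteq\JM^*(P)$. Let $s$ be stable for $T$. Replacing a selected branch by one with a smaller non-empty support preserves \eqref{f:stable}. So we may assume that all selected supports are minimal, and hence closed under intersection. Take a longest derivation for $s$, with set of atoms $A$. If $A\ne T$, then $A\notin\den{s(r)}^T$ for some $r$. The family $\den{s(r)}^T\cap[A,T]$ contains $T$ and is closed under intersection, so it has a least element $K$, and $K\ne A$. Any atom in $K\setminus A$ extends the derivation, a contradiction.

(ii) Let $\cH$ be a minimal $T$-support of $r$ that is not closed under intersection. We will find a family $\cX\subseteq2^T$, closed under intersection, such that $\cX\cap\cH=\{T\}$ and
\begin{itemize}
\item[($*$)] for every branch $\psi$ of $r$ true in $T$, some $K_\psi\in\cX\setminus\{T\}$ is an intersection of members of $\den{\psi}^T$.
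\end{itemize}
This is enough. Let $R$ consist of the rules $p\leftarrow A$, where $A\subseteq T$ and $p$ is in the least member of $\cX$ that includes $A$. The $T$-support of $R$ is $\cX$, so $T$ is a stable model of $Q=R\cup\{r\}$. Now let $s$ be a selection for $Q$ true in $T$, with $s(r)=\psi$. Every member of $\den{\psi}^T$ satisfies the definite rules that $\psi$ contributes to $Q^T_s$, and hence so does the intersection $K_\psi$. As $K_\psi\in\cX$, it also satisfies those contributed by $R$. Thus $T$ is not the least model of $Q^T_s$, and $T\notin\CSM^*(Q)$.

If $r$ has a single branch, take $H_1,H_2\in\cH$ with $H_1\cap H_2\notin\cH$, and let $\cX=\{H_1\cap H_2,\,T\}$.

In the other case $T\models B$, since otherwise $\cH=2^T$. So $W=\den{B}^T$ is an interval $[A,T]$. By \eqref{f:imp}, each branch $\psi$ true in $T$ has support $(2^T\setminus W)\cup U_\psi$, where $U_\psi\subseteq W$ is upward closed and contains $T$. Write $\cH=(2^T\setminus W)\cup U$ in the same way, and put
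\[
\cX=(W\setminus U)\cup\{T\},\qquad K_\psi=\textstyle\bigcap U_\psi\in W .
\]
The family $W\setminus U$ is downward closed in $W$, so $\cX$ is closed under intersection. Clearly $\cX\cap\cH=\{T\}$. Suppose $K_\psi\in U$. Then $U_\psi\subseteq[K_\psi,T]\subseteq U$, and the minimality of $\cH$ gives $U=[K_\psi,T]$. But then $\cH$ is the union of a downward closed family and an interval, so it is closed under intersection, a contradiction. Hence $K_\psi\in W\setminus U$, which proves ($*$).
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:nonhorn}}
Let $P$ be a program in this language and $T\in\SM(P)$. We maintain a selection $s$ true in $T$ and a derivation for $s$, with set of atoms $A$, subject to two invariants. First, $T$ is the only member of $[A,T]$ that lies in all selected supports. Second, all branches used in the derivation have supports closed under intersection. We start with a stable selection and the empty derivation.

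While $A\ne T$, some rule $r$ has $A\notin\den{s(r)}^T$. If this support is closed under intersection, we extend the derivation as in the proof of Theorem~\ref{th:horn}(i). Otherwise, $r$ is \eqref{f:e} up to renaming, $s(r)$ is its first branch, and $r$ has not been used. Moreover $a,b,c,d\in T$, since in every other case that branch has the support of a set of definite rules. As $A$ is not in the support, it contains $a$ or $b$. We change $s(r)$ to the second branch if $a\in A$, and to the third one otherwise. The new branch is true in $T$ and its support is closed under intersection. Within $[A,T]$, the new support consists of the supersets of $\{a,b,c\}$ or of $\{a,b,d\}$, respectively, so it is included in the old one. Thus both invariants persist, $A$ is still outside the support, and we can extend the derivation as before.

The process ends with $A=T$, so $T\in\JM^*(P)$. Proposition~\ref{prop:basic}(i) gives the rest.
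\end{proofof}

\begin{proofof}{Theorem~\ref{th:least}}
The relation $\preceq$ is preserved by injective renaming. So, applying Lemma~\ref{lem:comp} one rule at a time, we have $D\sqsubseteq D'$ whenever $D_m\preceq D'_m$ for all $m$. Below, $T$ is a non-empty subset of $Z_m$, since no branch of a reading is true in $\emptyset$. The $T$-support of $\Or_m$ is $2^T\setminus\{\emptyset\}$, that of $\Ch_m$ is $\{T\}$, and the non-empty $T$-supports of the branches of $\Fk_m$ are the intervals $[\{z\},T]$ with $z\in T$.

It follows that $\Or_m\preceq\Fk_m$, and that $D_m\preceq\Ch_m$ for every reading $D$. Hence $\Fk$ and $\Ch$ satisfy (A1), and they satisfy (A2) by symmetry. Their supports are closed under intersection, so they produce Horn rules and are explainable by Theorem~\ref{th:horn}(i).

Now let $D$ be admissible. For $K\subseteq T$, say that $D_m$ \emph{forces $K$ in $T$} if some branch true in $T$ has its support included in $[K,T]$. Consider the disjunctive program
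\[
Q_{T,K}=\{z_1\vee\dots\vee z_m\}\cup\{q\leftarrow K\mid q\in T\}.
\]
The $T$-support of its definite part is $(2^T\setminus[K,T])\cup\{T\}$. Therefore
\begin{equation}\label{f:test}
T\in\SM(Q_{T,K}^D)\quad\text{iff}\quad D_m\text{ forces }K\text{ in }T .
\end{equation}
Let $\pi$ be a permutation of $Z_m$. By renaming, $T\in\SM(Q_{T,K}^D)$ iff $\pi T\in\SM((\pi Q_{T,K})^D)$. The program $\pi Q_{T,K}$ is $Q_{\pi T,\pi K}$ with its disjunctive head reordered. By (A2) and \eqref{f:test}, forcing thus depends only on $m$, $|T|$ and $|K|$. The empty set is forced, and so is any subset of a forced set. Hence there are numbers $\kappa_D(m,t)\in\{0,\dots,t\}$ such that
\begin{equation}\label{f:kappa}
D_m\text{ forces }K\text{ in }T\quad\text{iff}\quad |K|\le\kappa_D(m,|T|).
\end{equation}

Next, consider
\[
Q_T=\{z_1\vee\dots\vee z_m\}\cup\{q\leftarrow q'\mid q,q'\in T\}.
\]
Its definite part has $T$-support $\{\emptyset,T\}$, so $T\in\SM(Q_T)$. By (A1), $T\in\SM(Q_T^D)$, which means that some branch of $D_m$ true in $T$ does not have $\emptyset$ in its support. Thus $\Or_m\preceq D_m$.

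If $D$ is also explainable, then $T\in\JM^*(Q^D_T)$. The first step of a complete derivation cannot use a rule $q\leftarrow q'$, whose support contains $\emptyset$. So a branch of $D_m$ yields an atom from $\emptyset$, that is, $D_m$ forces a singleton in $T$. By \eqref{f:kappa}, $\kappa_D(m,|T|)\ge1$ and $D_m$ forces every singleton in $T$. As $T$ was arbitrary, $\Fk_m\preceq D_m$.
\end{proofof}

\begin{proofof}{Theorem~\ref{th:cap}}
For non-empty $T\subseteq Z_m$, the branches of $D^\kappa_m$ true in $T$ have as supports the intervals $[K,T]$ with $|K|=\kappa(m,|T|)$. Hence $D^\kappa$ is a nested reading, and it is explainable by Theorem~\ref{th:horn}(i). It satisfies (A2) by symmetry, and (A1) because $\kappa\ge1$ gives $\Or_m\preceq D^\kappa_m$. The same description of the supports shows that the two extreme capacities give readings equivalent to $\Fk$ and $\Ch$, and that $\kappa\le\kappa'$ implies $D^\kappa_m\preceq D^{\kappa'}_m$. It also shows that $\kappa_{D^\kappa}=\kappa$. So $D^\kappa\sqsubseteq D^{\kappa'}$ implies $\kappa\le\kappa'$, by \eqref{f:test} and \eqref{f:kappa}.

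Conversely, let $D$ be nested, admissible and explainable. By the previous proof, $\kappa=\kappa_D$ is a capacity, and \eqref{f:kappa} gives $D^\kappa_m\preceq D_m$. The rule $D_m\leftarrow\top$ belongs to the explainable language $\cL_{D,m}$, so it is Horn by Theorem~\ref{th:horn}(ii). Each minimal $T$-support of $D_m$ is then non-empty, upward closed and closed under intersection, so it is an interval $[K,T]$. The set $K$ is forced, and hence $|K|\le\kappa(m,|T|)$. Extending $K$ inside $T$ to a set of size $\kappa(m,|T|)$, we find a branch of $D^\kappa_m$ true in $T$ whose support is included in $[K,T]$. Every non-empty support of a branch of $D_m$ includes a minimal one, so $D_m\preceq D^\kappa_m$.
\end{proofof}

\begin{proofof}{Theorem~\ref{th:ssm}}
The programs $P$ and $P^{\Ch}$ have the same classical models. Fix such a model $T$ and define the monotone operator
\[
\Phi(H)=\bigcup\{h(r)\cap T\mid r\in P,\ \tuple{H,T}\models\Bd(r)\}\qquad(H\subseteq T).
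\]
If $\tuple{H,T}\models\Bd(r)$, then $T\models\Bd(r)$, and so $h(r)\cap T\ne\emptyset$. In that case, $\tuple{H,T}$ satisfies the corresponding head in $P^{\Ch}$ iff $h(r)\cap T\subseteq H$. Therefore $T\in\SM(P^{\Ch})$ iff $T$ is the only set $H\subseteq T$ with $\Phi(H)\subseteq H$.

\noindent{\bf From left to right.} Let $H_0\subseteq\dots\subseteq H_n=T$ witness $T\in\SSM(P)$, and let $\Phi(H)\subseteq H\subseteq T$. Empty bodies are always satisfied, so $H_0\subseteq\Phi(H)\subseteq H$. Inductively, $H_i\subseteq\Phi(H_{i-1})\subseteq\Phi(H)\subseteq H$. Hence $H=T$.

\noindent{\bf From right to left.} Let $T\in\SM(P^{\Ch})$. Let $H_0$ be the union of the sets $h(r)\cap T$ for the rules with empty body, and put $H_i=\Phi(H_{i-1})$ for $i\ge1$. Then $H_0\subseteq H_1$, so the sequence increases and reaches a fixpoint of $\Phi$, which must be $T$. Each $H_i$ is the union of the non-empty sets $h(r)\cap T$ with $r\in R_i$. It therefore meets all those heads and is included in their union, so $T\in\SSM(P)$.
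\end{proofof}

\end{document}
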